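# Logarithmic or Free: The Intervention Cost of Identifying Latent User Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system that sees only a user's choices may need to decide whether that user perceives outcomes faithfully. For Thompson Sampling users, Biechy, Li, He and Qiu showed that a block of forced failures detects confirmation bias with error $\delta$, provided the user is already confident enough relative to $\delta$. Their block has length polynomial in $1/\delta$. We remove the confidence hypothesis and reduce the length to $O(\log(1/\delta))$, which is the optimal order. One protocol works for all Beta beliefs, an unknown confirmation kernel, and an unknown environment in which two given arms have means bounded away from zero. It also detects static channels that sometimes mistake failures for successes. We further answer the open question of passive identifiability. For piecewise analytic confirmation kernels that stay below one away from certainty, either a single unperturbed trajectory reveals the bias in almost every environment, or the kernel has a flat stretch below the diagonal and some environments require $\Theta(\log(1/\delta))$ interventions.

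## 1 Introduction

A system that learns from a user's choices inherits any distortion in the user's record of past outcomes. Biechy, Li, He and Qiu [1] model this situation as a Bernoulli bandit. The user runs Thompson Sampling on perceived rewards, and an observer sees only the actions. They prove that a static distortion is invisible to a passive observer. Their main positive result [1, Theorem 5.2] detects confirmation bias by forcing a block of failures on one arm and watching the next choice. If the belief about that arm is $\mathrm{Beta}(A,B)$, the error is at most $\delta$ provided that
$$\varepsilon_\infty(A,B):=CB^p\sum_{\ell\ge0}(A+B+\ell)^{-p}\le\delta/6,\tag{1}$$
where $C$ and $p$ are parameters of the bias.

Hypothesis (1) makes it unlikely that the biased user notices even one failure. It also puts a floor under the certified error. For the first experiment of [1], with $\mathrm{Beta}(2,1)$, $C=1$ and $p=2$, we have $\varepsilon_\infty\approx0.39$, so no $\delta<1$ qualifies. Where (1) does hold, the block length is polynomial in $1/\delta$. Two further problems are left open in [1]: passive identification of confirmation bias, and active identification of static channels that turn failures into successes. These issues lead to one question: *how much intervention does it take to identify a biased user with arbitrarily small error?*

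Our main theorem shows that $O(\log(1/\delta))$ rounds suffice without (1). The test measures how easily the user can be steered. After many forced failures, an unbiased user has few successes on record, so a few real successes reverse their preference. A biased user has accumulated many imagined successes and responds much more slowly.

Our contributions are as follows.

- **Identification Without an Error Floor:** A protocol with error $\delta$ and $O(\log(1/\delta))$ rounds, for every $\delta$ and all initial beliefs (Theorem 5.2). Under (1), the same order holds with no assumption on the environment (Proposition 5.3). Together these also cover every static channel with $v>0$.
- **Matching Lower Bounds:** Logarithmically many rounds are necessary. For kernels with a flat stretch below the diagonal, logarithmically many interventions can be necessary even with unlimited observation (Theorem 5.4).
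- **Passive Identification:** Confirmation bias is action-identifiable in the sense of [1], apart from degenerate cases (Proposition 4.1). For a broad class of kernels, including the one simulated in [1], one trajectory determines the user's type almost surely (Theorem 4.3).
- **A Cost Dichotomy:** For piecewise analytic regular kernels, an explicit criterion decides between zero cost and logarithmic cost (Corollary 5.5).

## 2 Related Work

**Detecting bias by intervention.** The model, the zero-reward intervention and the union bound behind (1) come from [1], which is the closest work. We know of no later improvement of its identification theorem. Chen et al. [2] and Pan et al. [3] design signals to measure how far an agent's posterior is pulled toward its prior. Our observer faces a hidden belief that changes with every probe. Steering a bandit learner through its rewards is familiar from poisoning attacks [4]; we use the speed of the response as a test statistic. Our lower bound is a change-of-measure argument in the tradition of [5].

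**Reading rewards from actions.** Guo et al. [6] estimate reward means from the actions of an exploring learner. Fan and Glynn [7] show that the waiting times between suboptimal pulls of Gaussian Thompson Sampling follow that arm's reward history. See also [8], and [9] for the Beta–Bernoulli case. Lemma A.2 adapts this waiting-time method to dependent perceived rewards.

**Urns and variance ratios.** A biased user's record of one arm is a nonlinear urn [10], whose convergence theory is classical [11, 12]. For linear urns observed directly, Bercu [13] proves a quadratic strong law and Bercu and Laulin [14] estimate the memory parameter. Lemma A.3 uses a nonlinear form of that quadratic law. Comparing short-range with long-range variance is the idea of variance-ratio tests [15].

## 3 Problem Setup

**Environment and user.** There are $K\ge2$ Bernoulli arms. We write $\boldsymbol\nu$ for their means when the user is unbiased and $\boldsymbol\mu$ when the user is biased. The user holds independent beliefs $\mathrm{Beta}(\alpha_j,\beta_j)$, with initial values $A_j,B_j>0$. Put
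$$s_j=\alpha_j+\beta_j,\qquad m_j=\alpha_j/s_j,\qquad \bar s=\max_j(A_j+B_j).$$
In a free round $t$, the user draws independent $\theta_j\sim\mathrm{Beta}(\alpha_j,\beta_j)$ and pulls $a_t=\arg\max_j\theta_j$. A perceived success adds one to $\alpha_{a_t}$, and a perceived failure adds one to $\beta_{a_t}$.

**Definition 3.1 (User Types, after [1]).** An *unbiased* user ($z=0$) perceives every reward correctly. A biased user ($z=1$) is of one of two kinds.

1. A *confirmation-biased* user perceives successes correctly, and perceives a failure on arm $j$ as a success with probability $g(m_j)$. The kernel lies in the class $\mathcal G(\gamma,C,p)$ of functions $g:[0,1]\to[0,1]$ with
$$g(m)\ge g_*(m):=\max\{\gamma m,\ 1-C(1-m)^p\},$$
where $\gamma\in(0,1]$, $C>0$ and $p>1$.
2. A *static channel* $(u,v)$ perceives a success with probability $u$ after a success and $v$ after a failure.

**Definition 3.2 (Regular Kernel).** A kernel in $\mathcal G(\gamma,C,p)$ is *regular* if it is continuous, continuously differentiable outside a finite set, and less than $1$ on $[0,1)$.

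The kernel $g_*$, used in the simulations of [1], is regular. Our active upper bounds do not require regularity.

**Observer.** We use the intervention policies of [1, Appendix A.3]. In each round the observer may force an action, and may replace the reward by zero at cost $c$. A pull whose reward is left alone is *natural*. The observer sees actions but no rewards. A *protocol* makes these decisions adaptively, possibly at random, stops almost surely, and outputs $\hat z\in\{0,1\}$. A *passive* observer neither forces nor zeroes.

## 4 Theoretical Analysis: Passive Identification

This section concerns a passive observer. Table 1 places its results alongside the active results of Section 5.

**Table 1. Results for each bias model.**

| | Static channel | Confirmation bias |
|---|---|---|
| **Passive observation** | Non-identifiable [1] | Distinct action laws (Prop. 4.1); one trajectory suffices for non-flat kernels (Thm. 4.3) |
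| **Intervention** | Blind if $v=0$ [1]; $O(\log\frac1\delta)$ if $v>0$ (Thm. 5.2, Prop. 5.3) | $O(\log\frac1\delta)$ for all beliefs (Thm. 5.2); optimal order (Thm. 5.4) |

**Distinct action laws.** In [1, Definition 4.2], the type is action-identifiable if, at some finite horizon, no biased model has the action law of an unbiased one. Some non-degeneracy is needed, since a user who never perceives a failure acts like an unbiased user with $\boldsymbol\nu=(1,\dots,1)$.

**Proposition 4.1 (Action Identifiability).** *Fix the initial beliefs, $(\gamma,C,p)$ and $\eta>0$. There is a finite $T$ with the following property. If $g\in\mathcal G(\gamma,C,p)$ and some arm $k$ satisfies*
$$(1-\mu_k)\Big(1-g\big(\tfrac{A_k}{A_k+B_k}\big)\Big)\ge\eta,$$
*then the passive law of $(a_1,\dots,a_T)$ differs from that of the unbiased user in every environment $\boldsymbol\nu\in[0,1]^K$.*

Proof in Appendix A.1.

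**Identification from one trajectory.** Distinct laws need not allow a reliable decision about a single user. For that we examine the gaps between pulls. Let $G_{k,n}$ be the time from the $n$th to the $(n+1)$th pull of arm $k$.

**Definition 4.2 (Variance-Ratio Test).** A real sequence $(Z_n)$ is *walk-like* if $Z_n^2=o(n\log n)$ and
$$V_M(Z)=\frac1{\log M}\sum_{n=1}^{M}\frac{Z_n^2}{n^2},\qquad Q_M(Z)=\frac1{M^2}\sum_{i=1}^{M-1}\big(Z_{(i+1)^2}-Z_{i^2}\big)^2$$
converge to the same limit in $(0,\infty)$. Let $\mathcal U$ be the set of infinite action sequences in which one arm has limiting frequency one and every other arm $k$ satisfies three conditions:

1. it is pulled infinitely often;
2. $n^{-1}\log G_{k,n}$ has a limit $\chi_k\in(0,\infty)$;
3. $(\log G_{k,n}-\chi_kn)_n$ is walk-like.

The set $\mathcal U$ does not depend on the beliefs, the kernel or the environment.

On an arm of mean $\mu$, a confirmation-biased user with belief mean $m$ perceives a success with probability
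$$f_\mu(m)=\mu+(1-\mu)g(m).$$
Call $\mu\in(0,1)$ *admissible* if, at every fixed point $x\in(0,1)$ of $f_\mu$, the kernel is continuously differentiable near $x$ and $f_\mu'(x)\notin\{0,1\}$.

**Theorem 4.3 (Passive Identification from One Trajectory).** *For all initial beliefs, the following hold.*

*(a) $P(\mathcal U)=1$ for an unbiased user in any $\boldsymbol\nu\in(0,1)^K$ with a unique best arm.*

*(b) $P(\mathcal U)=0$ for a confirmation-biased user with a regular kernel and distinct admissible means $\mu_1,\dots,\mu_K$.*

*(c) If $g$ is regular and $\{m:g(m)<m,\ g'(m)=0\}$ has Lebesgue measure zero, then almost every $\mu\in(0,1)$ is admissible. For $g=g_*$, at most two values are not.*

Proof in Appendix A.2.

Consider any prior over the models in (a) and (b). Then $z=\mathbf 1_{\mathcal U^c}$ almost surely, so martingale convergence gives
$$P(z=1\mid a_1,\dots,a_T)\longrightarrow z\quad\text{almost surely.}\tag{2}$$
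Hence the Bayes error falls below any $\delta$ at a finite horizon, with no intervention. For the matched static models of [1, Theorem 4.3], by contrast, this posterior never moves.

## 5 Active Interventions and Optimal Identification

Theorem 4.3 gives no rate and excludes some kernels. Interventions remove both limitations.

**Steering the user.** The protocol has integer parameters $h$, $L$ and $J$. The first two are constants fixed in (6), and only $J$ depends on $\delta$. Put $N=J^2$ and $T=2hN$.

**Definition 5.1 (Steering Protocol).**

1. *Seed.* Force $N$ natural pulls of each of arms 1 and 2.
2. *Dilute.* Force $LN$ zeroed pulls of each of arms 1 and 2, and $J$ zeroed pulls of every other arm.
3. *Steer.* Run $2J$ phases of $hJ$ probes each, for $T$ probes in all. The *target* is arm 1 in odd phases and arm 2 in even phases. The other of these two arms is the *rival*. In a probe the user chooses freely and the reward is zeroed. Then:
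   - if the user chose the target, force one zeroed pull of the rival;
   - if the user chose the rival, force one natural pull of the target, called a *push*;
   - otherwise, do nothing.

Let $W$ count the probes in which the user did not choose the target. Output $\hat z=\mathbf 1\{W\ge T/4\}$.

**Theorem 5.2 (Active Identification in Logarithmic Time).** *Fix $(\gamma,C,p)$ and $\eta\in(0,1/2]$. There are constants $\kappa=\kappa(\gamma,C,p,\eta)$ and $\kappa_0=\kappa_0(\gamma,C,p,\eta,K,\bar s)$ such that, for every $\delta\in(0,1)$, a steering protocol with at most*
$$\kappa\log(1/\delta)+\kappa_0$$
*rounds has error probability at most $\delta$ on each of the following:*

*(a) every unbiased user with $\nu_1,\nu_2\ge\eta$;*

*(b) every confirmation-biased user with $g\in\mathcal G(\gamma,C,p)$ and $\mu_1,\mu_2\ge\eta$;*

*(c) every static channel with $v\in[\eta,1-\eta]$, for any $u$ and any environment.*

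*The protocol uses no information about the initial beliefs except an upper bound on $\bar s$.*

Proof in Appendix A.3.

In particular, the intervention cost is $O(c\log(1/\delta))$, and the transcript laws of the two types are at total variation distance at least $1-2\delta$.

**Confident users.** The block rule of [1] is necessarily polynomial. After $m$ zeros on arm $k$, an unbiased user still selects it with probability at least
$$P(\theta_k>1/m)\prod_{j\ne k}P(\theta_j<1/m)=\Omega\big(m^{-\sum_{j\ne k}A_j}\big).$$
Replacing its single probe by a majority vote gives the logarithmic rate wherever that rule was certified.

**Proposition 5.3 (Majority Block).** *There is an integer $L_0$, depending only on the initial beliefs, with the following property. Put $n=\lceil8\log(2/\delta)\rceil$. Force $L_0n$ zeroed pulls of arm $k$, run $n$ zeroed free rounds, and output $1$ if $k$ is chosen in at least half of them. In every environment, the error is at most $\delta$ for unbiased users, for confirmation-biased users with $\varepsilon_\infty(A_k,B_k)\le\delta/2$, and for static channels with $v=1$.*

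Proof in Appendix A.4.

**The necessary cost.** The next result applies even to an observer who knows both candidate models.

**Theorem 5.4 (Lower Bounds).** *Fix common initial beliefs, a regular kernel $g$, and $\boldsymbol\mu,\boldsymbol\nu\in(0,1)^K$. There are $c_1,c_2>0$ such that every protocol with error at most $\delta\le1/4$ on both models satisfies the following, with expectations taken under the unbiased model.*

*(i) The expected number of rounds is at least $c_1\log(1/\delta)-c_2$.*

*(ii) Suppose that $g\equiv v$ on an open interval $I$, and that $\nu_j=\mu_j+(1-\mu_j)v\in I$ for every $j$. Then the expected number of zeroed rounds is at least $c_1\log(1/\delta)-c_2$, however many natural rounds are used.*

*The conclusion of (ii) also holds for a static channel with $0<v<1$ and $\nu_j=u\mu_j+v(1-\mu_j)$.*

Proof in Appendix A.5.

**Corollary 5.5 (Cost Dichotomy).** *Let $g$ be regular and real-analytic outside a finite set. Say that $g$ has a* flat stretch *if it is constant on an open interval on which $g(m)<m$.*

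1. *If $g$ has no flat stretch, then for almost every $(\boldsymbol\mu,\boldsymbol\nu)$ and every $\delta>0$, a passive test of finite horizon has both errors at most $\delta$.*
2. *If $g$ has a flat stretch, then for every $\boldsymbol\mu$ in a nonempty open set there is a $\boldsymbol\nu$ for which the least expected cost of error $\delta$, under the unbiased model, is $\Theta(c\log(1/\delta))$ as $\delta\to0$.*

*Proof.* On each analytic piece, $g'$ either vanishes identically or has countably many zeros. Without a flat stretch, Theorem 4.3(c) therefore applies, and (2) gives the test. Now suppose $g\equiv v$ on a flat stretch $I$. For any $\boldsymbol\nu\in I^K$, put $\mu_j=(\nu_j-v)/(1-v)\in(0,1)$ and apply Theorems 5.2 and 5.4(ii). $\square$

**Remark 5.6 (Some reward is needed).** The condition on the means cannot simply be deleted from Theorem 5.2. Take $\boldsymbol\mu=\boldsymbol\nu=\mathbf 0$ and $g=g_*$ with $C>1$, so that $g(m)=\gamma m$ near zero. Every history of at most $n$ rounds of the unbiased user keeps at least a fraction
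$$\prod_j\prod_{\ell<n}\Big(1-g\big(\tfrac{A_j}{A_j+B_j+\ell}\big)\Big)=\Omega\big(n^{-\gamma\sum_jA_j}\big)$$
of its probability under the biased user. Error $\delta$ then requires a horizon polynomial in $1/\delta$.

## 6 Discussion

**What interventions provide.** Without a flat stretch, confirmation bias changes the fluctuations of exploration, and in almost every environment an observer can eventually see this. On a flat stretch the user locally resembles a static channel, and the confound of [1] returns. Interventions break that confound and give a finite guarantee that is uniform over kernels.

**Scope of the guarantees.** Theorem 5.2 is optimal in its dependence on $\delta$. Its constants are very large and have not been optimized, and we report no experiments. The passive theorem is asymptotic and relies on pulls that become exponentially rare. All results assume Thompson Sampling with Beta beliefs.

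**Coercion.** The steering protocol forces actions and withholds rewards, so the concerns about consent raised in [1] apply to it. We do not know whether $O(\log(1/\delta))$ rounds suffice in the same generality without forced actions.

## A Proofs

We use the following standard facts. In the first three, $X_t$ are adapted indicators with conditional probabilities $p_t$.

- *Azuma–Hoeffding.* Each of $\pm\sum_{t\le n}(X_t-p_t)$ is at least $xn$ with probability at most $e^{-2x^2n}$.
- *Chernoff.* If $p_t\ge q$ for all $t\le n$, then $P(\sum_{t\le n}X_t<nq/2)\le e^{-nq/8}$.
- *Lévy's Borel–Cantelli lemma.* Almost surely, $\sum X_t<\infty$ when $\sum p_t<\infty$, and otherwise the two partial sums are asymptotically equal.
- *Robbins–Siegmund [16].* A nonnegative adapted integrable sequence $U_n$ converges to a finite limit almost surely on the event $\sum_n(E[U_{n+1}\mid\mathcal F_n]-U_n)^+<\infty$.
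- *Beta laws.* $\mathrm{Beta}(\alpha,\beta)$ is stochastically increasing in $\alpha$ and decreasing in $\beta$. Its variance is $\alpha\beta/(s^2(s+1))$, where $s=\alpha+\beta$. If $U_n\sim\mathrm{Beta}(\alpha,\beta+n)$, then $nU_n$ converges in law to $\mathrm{Gamma}(\alpha)$.

### A.1 Proof of Proposition 4.1

The probability $P(a_2=k\mid a_1=k)$ is a strictly increasing affine function of the probability of perceiving a success on the first pull of $k$. This function is the same for all users. So equality of the laws at a horizon $T\ge2$ forces $\nu_k\le1-\eta$. We compare the probabilities of $E_T=\{a_1=\dots=a_T=k\}$.

Draw the unbiased user's rewards on arm $k$ in advance. By Hoeffding's inequality, outside an event of probability $e^{-\Omega(T)}$, the belief mean after $n$ pulls is at most $1-\eta/2$ for all $n\in[T/2,T]$. At each such belief, $\theta_k\le1-\eta/4$ with probability at least $1/2$ when $T$ is large. An unpulled competitor exceeds $1-\eta/4$ with a fixed positive probability. Hence $P_0(E_T)\le e^{-\Omega(T)}$.

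The biased user perceives only successes on arm $k$ with probability at least
$$\rho=\prod_{n\ge0}g_*\Big(\frac{A_k+n}{A_k+B_k+n}\Big).$$
As in the lock-in argument of [1], $\rho>0$, because the factors are positive and equal $1-O(n^{-p})$. Along that path, the probabilities of selecting $k$ are positive and tend to one. Hence $P_1(E_T)\ge\rho e^{-o(T)}$.

Both estimates depend only on $(\gamma,C,p,\eta)$ and the initial beliefs. They are incompatible for large $T$. $\square$

### A.2 Proof of Theorem 4.3

Under passive observation, the perceived outcomes of each arm can be drawn in advance, independently of the other arms and of the Thompson draws. We call this sequence $\xi_1,\xi_2,\dots$ the arm's *stream*. When the arm is understood, $\alpha_n,\beta_n,s_n,m_n$ denote its parameters after $n$ outcomes.

We have $P(\xi_{n+1}=1\mid\mathcal F_n)=f(m_n)$, where $f\equiv\nu_j$ for an unbiased user and $f=f_{\mu_j}$ for a biased one. With $e_{n+1}=\xi_{n+1}-f(m_n)$,
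$$m_{n+1}-m_n=\frac{f(m_n)-m_n+e_{n+1}}{s_{n+1}}.\tag{3}$$

**Lemma A.1 (Limits of a stream).** *Let $f$ be a constant in $(0,1)$, or $f=f_\mu$ with $g$ regular and $\mu$ admissible. Almost surely, $m_n$ converges to a fixed point $x\in(0,1]$ of $f$. If $x<1$, then $|m_n-x|=O(n^{-\zeta})$ for some $\zeta>0$. If $x=1$, the stream has finitely many failures.*

*Proof.* We apply [12, Theorems 1 and 2]. They concern recursions in $[0,1]$ with steps of order $1/n$, bounded martingale noise and continuous drift $F$. The first says that the recursion converges almost surely to a zero of $F$. The second says that a given zero $x$ is the limit with probability zero if, near $x$, we have $F(y)(y-x)\ge0$ and the conditional noise variance is bounded below.

In (3), $F(y)=f(y)-y$ and $F(0)>0$. The interior zeros are isolated, hence countable, and the noise variance $f(1-f)$ is positive at each. So an interior limit almost surely has $f'(x)<1$.

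Fix such an $x$, and choose $b\in(0,1/2]$ with $(y-x)F(y)\le-b(y-x)^2$ near $x$. When $m_n$ is near $x$,
$$E[(m_{n+1}-x)^2\mid\mathcal F_n]\le(1-2b/s_{n+1})(m_n-x)^2+s_{n+1}^{-2}.$$
For $n\ge1$, the expected increment of $U_n=s_n^b(m_n-x)^2$ is then at most $s_{n+1}^{b-2}$. By Robbins–Siegmund, $U_n$ is bounded almost surely on $\{m_n\to x\}$, which gives the rate.

For $x=1$, choose $b>0$ with $(1-b)p>1$. The conditional failure probability is at most $C(\beta_n/s_n)^p$. On $\{m_n\to1\}$, this is eventually at most $b\beta_n/(2s_n)$, and then $\beta_n/s_n^b$ has nonpositive expected increments. Thus $\beta_n=O(n^b)$. The failure probabilities are therefore $O(n^{-(1-b)p})$ and summable, and Lévy's lemma applies. $\square$

Let $d(m,y)=m\log\frac my+(1-m)\log\frac{1-m}{1-y}$. Write $\pi_t(k)$ for the probability of selecting $k$ at time $t$ given the current beliefs.

**Lemma A.2 (Gaps reveal the stream).** *Fix streams with $m_{j,n}\to x_j\in(0,1)$, where $x_1>x_j$ for all $j\ne1$ and $|m_{1,n}-x_1|=O(n^{-\zeta})$. Almost surely, arm 1 has frequency one, each arm $k\ne1$ is pulled infinitely often, and*
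$$\log G_{k,n}=s_{k,n}\,d(m_{k,n},x_1)+O(\log n).$$

*Proof.* Let $\theta$ have a Beta law with size $s\to\infty$ and mean $m$ in a compact subset of $(0,1)$. By Stirling's formula, its density at $y$ is
$$\Theta(\sqrt s)\,\frac{e^{-s\,d(m,y)}}{y(1-y)}.$$
The density is unimodal, with mode $m+O(1/s)$. For $y$ in a compact subset of $(0,1)$ with $|y-m|\ge s^{-1/2}$, the tail beyond $y$ is therefore at most the density at $y$. By Pinsker's inequality, this tail is at most
$$O(\sqrt s)\,e^{-2s(y-m)^2}.\tag{4}$$
If $y-m$ is bounded below by a positive constant, integrating over $[y,y+1/s]$ gives a matching lower bound, so
$$P(\theta>y)=\exp\{-s\,d(m,y)+O(\log s)\}.\tag{5}$$

*Every arm is pulled infinitely often.* Fix $y\in(x_1,1)$. Along each fixed stream, $P(\theta_j<y)$ is positive and tends to one, so it is bounded below. An arm that stopped being pulled would keep a fixed positive probability of exceeding $y$. Its selection probability would stay bounded below, contradicting Lévy's lemma. It follows that all beliefs concentrate. Thus $\pi_t(1)\to1$, and arm 1 has frequency one.

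*From selection probabilities to gaps.* Let $\ell_n,u_n>0$ be deterministic given the streams. Consider the $n$th wait for arm $k$.

- The probability that $\pi_t(k)\le u_n$ throughout the wait and $G_{k,n}<1/(n^2u_n)$ is at most $n^{-2}$, by a union bound.
- The probability that $\pi_t(k)\ge\ell_n$ throughout the wait and $G_{k,n}>\lceil2\log n/\ell_n\rceil$ is at most $n^{-2}$, by multiplying conditional probabilities.

By Borel–Cantelli, a bound on $\pi_t(k)$ that holds in all late waits gives the corresponding bound on $G_{k,n}$ for all large $n$, almost surely.

*A crude bound.* Take $y=(x_k+x_1)/2$. By (4), there is $b>0$ such that, in all late waits,
$$\pi_t(k)\le P(\theta_k>y)+P(\theta_1<y)\le2e^{-bn}.$$
Hence $t\ge G_{k,n-1}\ge e^{bn/2}$ during the $n$th wait, for large $n$.

*The sharp bound.* During that wait, arm 1 has at least $t/2$ pulls. Its belief mean is thus within $1/(2n)$ of $x_1$, and (4) gives $P(|\theta_1-x_1|>1/n)\le e^{-n^2}$. Each arm $j\notin\{1,k\}$ has $P(\theta_j<x_1)\to1$. So, for large $n$,
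$$\tfrac12P(\theta_k>x_1+1/n)\le\pi_t(k)\le P(\theta_k>x_1-1/n)+e^{-n^2}.$$
By (5), both sides equal $\exp\{-s_{k,n}d(m_{k,n},x_1)+O(\log n)\}$. Converting these bounds to bounds on the gaps proves the lemma. $\square$

**Lemma A.3 (Variance ratio).** *Let $x\in(0,1)$ be a fixed point of $f$ with derivative $\lambda$, and put $Y_n=\alpha_n-xs_n$. Almost surely on the event $\{Y_n^2=o(n\log n)\}$, the sequence $Y$ is walk-like if and only if $\lambda=0$.*

*Proof.* Put $\sigma^2=x(1-x)$. We have $Y_{n+1}-Y_n=\xi_{n+1}-x$. On the given event, $m_n\to x$ and
$$f(m_n)-x=(\lambda+o(1))\,Y_n/s_n.$$

*Short range.* Let $\Xi_i$ and $w_i$ be the sums of $e_{n+1}$ and of $f(m_n)(1-f(m_n))$, respectively, over $i^2\le n<(i+1)^2$. The variables $\Xi_i^2-w_i$ are martingale differences. Their second moments are $O(i^2)$, since $\Xi_i$ is a sum of $2i+1$ bounded martingale differences. So $\sum_i(\Xi_i^2-w_i)/i^2$ converges almost surely, and Kronecker's lemma gives
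$$M^{-2}\sum_{i<M}\Xi_i^2=M^{-2}\sum_{i<M}w_i+o(1)\longrightarrow\sigma^2.$$
The increment $Y_{(i+1)^2}-Y_{i^2}$ differs from $\Xi_i$ by the sum of $f(m_n)-x$ over the block, which is $O(\sqrt{\log i})$. Minkowski's inequality gives $Q_M(Y)\to\sigma^2$.

*Long range.* Put $S_M=\sum_{n=1}^MY_n^2/n^2$, and sum the identity
$$\frac{Y_{n+1}^2}{s_{n+1}}-\frac{Y_n^2}{s_n}=-\frac{Y_n^2}{s_ns_{n+1}}+\frac{2Y_n(f(m_n)-x)}{s_{n+1}}+\frac{2Y_ne_{n+1}}{s_{n+1}}+\frac{(\xi_{n+1}-x)^2}{s_{n+1}}$$
over $1\le n\le M$. The left side sums to $o(\log M)$. On the right:

- The first two terms sum to $(2\lambda-1)S_M+o(S_M)+O(1)$.
- The third gives a martingale with predictable variation at most $S_M$. By the martingale strong law, it is $o(S_M)+O(1)$.
- The fourth sums to $(\sigma^2+o(1))\log M$, because its centered version is an $L^2$-bounded martingale and $E[(\xi_{n+1}-x)^2\mid\mathcal F_n]\to\sigma^2$.

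Therefore
$$(1-2\lambda)S_M=\sigma^2\log M+o(S_M)+o(\log M).$$
If $\lambda=0$, this gives $V_M(Y)\to\sigma^2$. Conversely, if $V_M(Y)\to\sigma^2$, it gives $\lambda=0$. $\square$

**Interior limits.** Suppose all stream limits are below one and the largest is unique; label that arm 1. Fix $k\ne1$, and let $Y$ be the sequence of Lemma A.3 for arm $k$ and its limit $x_k$. Lemmas A.1 and A.2 and Taylor's formula give $\chi_k=d(x_k,x_1)$ and
$$Z_n:=\log G_{k,n}-\chi_kn=\omega Y_n+O(Y_n^2/n+\log n),\qquad\omega=\log\frac{x_k(1-x_1)}{x_1(1-x_k)}\ne0.$$
Since $Y_n=o(n)$, the conditions $Z_n^2=o(n\log n)$ and $Y_n^2=o(n\log n)$ are equivalent. Under either, $Z_n=\omega Y_n+O(\log n)$. By Minkowski's inequality, an $O(\log n)$ perturbation changes $\sqrt{V_M}$ and $\sqrt{Q_M}$ by $o(1)$. So $Z$ is walk-like exactly when $Y$ is.

For an unbiased user, $\lambda=0$, and the law of the iterated logarithm gives $Y_n^2=o(n\log n)$. This proves (a).

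For a biased user, put $\psi(x)=(1-x)/(1-g(x))$. An interior point is fixed by $f_\mu$ exactly when $\psi(x)=1-\mu$. Distinct means therefore have distinct interior limits. Admissibility gives $\lambda\ne0$ at each of the countably many possible limits. By Lemma A.3, $\mathcal U$ fails almost surely on the event that all limits are interior.

**A limit equal to one.** Suppose some stream has limit one and the action sequence lies in $\mathcal U$. Every arm is then pulled infinitely often, so arms with smaller limits have selection probability tending to zero. The arm of frequency one, labelled 1, must therefore have limit one. By Lemma A.1, $\beta_1$ is eventually constant, and $\alpha_1\sim t$.

Fix $k\ne1$, and let $n$ be its number of pulls before time $t$. Since $\chi_k\in(0,\infty)$, we have $n=\Theta(\log t)$. There are two cases.

Suppose first that eventually $\beta_k\ge b$ for some $b>1$. Then $1-\theta_k$ stochastically dominates $\mathrm{Beta}(b,A_k+n)$, whose density at $y$ is $O(n^by^{b-1})$. Thus
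$$\pi_t(k)\le O(n^b)\,E(1-\theta_1)^b=O\big((n/t)^b\big).$$
This is summable in $t$, so arm $k$ is pulled finitely often, a contradiction.

Otherwise $\beta_k\le1$ forever. Arm $k$ then records no failure, and $\theta_k$ stochastically dominates $\mathrm{Beta}(n,1)$. So $P(\theta_k>1-1/t)\ge n/(2t)$. For each $j\ne k$, the variable $1-\theta_j$ dominates $\mathrm{Beta}(B_j,A_j+t)$, so it exceeds $1/t$ with probability bounded below. Hence $\pi_t(k)=\Omega((\log t)/t)$. Lévy's lemma gives $n=\Omega(\log^2t)$, again a contradiction. This proves (b).

**Admissibility.** At an interior fixed point of $f_\mu$ we have $g(x)<x$. Where $g$ is differentiable, such a point also satisfies
$$\psi'(x)=\frac{f_\mu'(x)-1}{1-g(x)}.$$
If $\mu$ is not admissible, then $1-\mu$ therefore lies in the image under $\psi$ of one of three sets: the finite exceptional set of $g$, the set $\{g(x)<x,\ g'(x)=0\}$, or the set $\{\psi'=0\}$. The first image is finite. The second is null because continuously differentiable maps preserve null sets. The third is null by Sard's theorem.

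For $g_*$, the slope of $f_\mu$ at an interior fixed point is $(1-\mu)\gamma\in(0,1)$ on the linear branch and $p>1$ on the other branch. The branches meet at most twice, because their difference is strictly convex. Each interior meeting point is fixed for at most one $\mu$. This proves (c). $\square$

### A.3 Proof of Theorem 5.2

Set
$$\varepsilon=\frac\eta{100},\qquad h=\Big\lceil\frac{128}{\varepsilon^3}\Big\rceil,\qquad\Lambda=16h,\qquad\varepsilon'=\frac1{4096h},\qquad L=2^{r+1}-2,\tag{6}$$
where the integer $r$ is large enough that
$$\tfrac\eta2(1+\gamma/4)^r\ge\Lambda^2,\qquad C(\Lambda^2/L)^p\le\varepsilon',\qquad\eta L\ge2\Lambda^2.\tag{7}$$
We take $J\ge J_0$, where $J_0$ depends on these constants, $K$ and $\bar s$. In particular, $J\ge\max\{32,K\}$ and $N\ge\bar s$.

Call an event *negligible* if its probability is at most $c_3e^{-c_4N}$, with $c_3,c_4>0$ depending only on $(\gamma,C,p,\eta)$. The protocol lasts at most $(2L+4h+3)N$ rounds. It therefore suffices to show that an error is negligible: we then take the least $J\ge J_0$ with $c_3e^{-c_4J^2}\le\delta$.

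**The unbiased user follows the target.**

*Step 1: other arms are rarely chosen.* By Chernoff's bound, outside a negligible event $\alpha_1\ge\eta N/2$ after the seed stage. Throughout the protocol, $s_1\le(L+2+2h)N$. So during the steering stage $m_1\ge2y$, where $y=\eta/(4(L+2+2h))$.

Each arm $j\ge3$ has received only zeros, and at least $J$ of them, so $m_j\le\bar s/J$. By the inequalities of Chebyshev and Markov, a probe selects such an arm with conditional probability at most
$$P(\theta_1\le y)+\sum_{j\ge3}P(\theta_j\ge y)\le\frac1{Ny^2}+\frac{K\bar s}{Jy}\le\varepsilon$$
for $J\ge J_0$. By Azuma–Hoeffding, outside a negligible event there are at most $2\varepsilon T$ such probes.

*Step 2: a large lead is respected.* Let $D=\alpha_{\rm target}-\alpha_{\rm rival}$. Before every probe, arms 1 and 2 have been pulled the same number $n$ of times, so $s_1,s_2\in[n,n+\bar s]$. Hence
$$m_{\rm target}-m_{\rm rival}\ge\frac{\alpha_{\rm target}}{n+\bar s}-\frac{\alpha_{\rm rival}}n\ge\frac{D-\bar s}n.$$
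Also $\alpha_i\le\bar s+N+T\le2T$, so $\operatorname{Var}\theta_i\le2T/n^2$ for $i=1,2$.

Put $w=\bar s+2\sqrt{T/\varepsilon}$. When $D\ge w$, Chebyshev's inequality bounds the probability of choosing the rival by $4T/(w-\bar s)^2=\varepsilon$. Let $R$ be the number of pushes made while $D\ge w$. Outside a negligible event, $R\le2\varepsilon T$.

*Step 3: few pushes succeed.* For the unbiased user, the only successes in the steering stage come from pushes. Each raises $D$ by one. A change of phase replaces $D$ by $-D$. Classify the successful pushes by the value of $D$ just before them.

1. At most $R$ have $D\ge w$.
2. At most $2w+2$ per phase have $-w-1<D<w$.
3. The rest have $D\le-w-1$, and each lowers $\Phi=(|D|-w)^+$ by exactly one.

At the start of the steering stage, $\Phi\le\bar s+N\le2N$. A change of phase leaves $\Phi$ unchanged. A push of the first kind raises it by one, and pushes of the second kind raise it by at most one per phase. Since $\Phi\ge0$, there are at most $2N+R+2J$ pushes of the third kind.

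The number of successful pushes is thus at most
$$2N+2R+2J(2w+3)\le\frac Th+4\varepsilon T+\frac{8T}{\sqrt{2h\varepsilon}}+(4\bar s+6)J\le6\varepsilon T.$$
The last inequality uses $1/h\le\varepsilon/2$, $8/\sqrt{2h\varepsilon}\le\varepsilon/2$ and $J\ge J_0$.

*Step 4: there are few pushes.* Each push succeeds with conditional probability at least $\eta$. By Azuma–Hoeffding over the $T$ probes, outside a negligible event,
$$\eta\cdot\#\{\text{pushes}\}\le\#\{\text{successful pushes}\}+\varepsilon T\le7\varepsilon T.$$
Together with Step 1, this gives $W\le0.07\,T+2\varepsilon T<T/4$, which proves (a).

**The biased user cannot follow the target.**

*Step 5: imagined successes accumulate.* We claim that, outside a negligible event,
$$\alpha_1,\alpha_2\ge\Lambda^2N\quad\text{at the start of the steering stage.}\tag{8}$$

In case (b), fix one of the two arms. Real successes are kept, so $\alpha\ge\eta N/2$ after the seed stage, outside a negligible event. Split the arm's $LN$ zeroed pulls into blocks of length $2^{i+1}N$, for $0\le i<r$. During block $i$, we have $s\le2^{i+2}N$.

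Suppose that block $i$ starts with $\alpha\ge b_i:=\frac{\eta N}2(1+\gamma/4)^i$. Since $g(m)\ge\gamma m$, each pull in the block is perceived as a success with conditional probability at least $\gamma b_i/(2^{i+2}N)$. By Chernoff's bound, the block adds at least $\gamma b_i/4$ successes, except with probability $e^{-\gamma\eta N/32}$. Induction gives $\alpha\ge b_r$, and (7) gives (8).

In case (c), each zeroed pull is perceived as a success with probability $v\in[\eta,1-\eta]$. Chernoff's bound and (7) give (8), and also $\beta_1,\beta_2\ge\Lambda^2N$.

*Step 6: the preference moves slowly.* Let $q=P(\theta_1>\theta_2)$ under the current beliefs. The law $\mathrm{Beta}(\alpha+1,\beta)$ has density $\theta/m$ with respect to $\mathrm{Beta}(\alpha,\beta)$. Their total variation distance is therefore
$$\tfrac12E\Big|\frac\theta m-1\Big|\le\frac{\sqrt{\operatorname{Var}\theta}}{2m}\le\frac1{2\sqrt\alpha}.$$
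So a perceived success on arm $i\in\{1,2\}$ changes $q$ by at most $1/(2\sqrt{\alpha_i})$. By symmetry, a perceived failure changes it by at most $1/(2\sqrt{\beta_i})$.

Call a perceived failure on arm $i\in\{1,2\}$ in the steering stage *exceptional* if it occurs while $\beta_i<\Lambda^2N$. Each of the two arms is pulled at most $T$ times in that stage. By (8), the absolute changes in $q$ from all non-exceptional updates sum to at most
$$\frac{2T}{2\Lambda J}=\frac J8.$$

In case (c) there are no exceptional failures. In case (b), $\beta_i<\Lambda^2N$ implies $1-m_i\le\Lambda^2/L$. A pull then yields a perceived failure with probability at most $C(\Lambda^2/L)^p\le\varepsilon'$, whether it is natural or zeroed. Outside a negligible event, each arm therefore has at most $2\varepsilon'T$ exceptional failures.

The first exceptional failure on an arm changes $q$ by at most one. The $(\ell+1)$th occurs with $\beta_i\ge\ell$, and changes $q$ by at most $1/(2\sqrt\ell)$. Over both arms, these changes sum to at most
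$$2+2\sqrt{2\varepsilon'T}=2+\frac J{16}\le\frac J8.$$
Hence, outside a negligible event, the absolute changes of $q$ during the whole steering stage sum to at most $J/4$.

*Step 7: slow movement forces many misses.* Let $q_t$ be the value of $q$ at probe $t$. The conditional probability of missing the target is at least $1-q_t$ in odd phases and at least $q_t$ in even phases.

Pair each probe $t$ of an odd phase with probe $t+hJ$. Their two miss probabilities sum to at least $1-|q_t-q_{t+hJ}|$. For a fixed position within the phase, the $J$ pairs span disjoint time intervals, so their sums total at least $J-J/4$. Adding over the $hJ$ positions, the conditional miss probabilities sum to at least
$$hJ\cdot\frac{3J}4=\frac{3T}8.$$
By Azuma–Hoeffding, $W$ falls short of the sum of the conditional miss probabilities by more than $T/8$ with probability at most $e^{-T/32}$. So $W\ge T/4$ outside a negligible event. This proves (b) and (c). $\square$

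### A.4 Proof of Proposition 5.3

Let $U_{j,n}\sim\mathrm{Beta}(A_j,B_j+n)$ and $U'_{j,n}\sim\mathrm{Beta}(B_j,A_j+n)$. After multiplication by $n$, both converge in law to Gamma variables. So there is $y>0$ such that
$$P(nU_{j,n}\le y)\le\frac1{8K},\qquad P(nU'_{j,n}\le y)\le\frac1{8K}\qquad\text{for all }j\text{ and }n\ge1.$$
Put $L_0=\lceil8\bar s/y\rceil$.

For an unbiased user, $E\theta_k\le\bar s/(L_0n)$ in every free round, so $P(n\theta_k\ge y)\le1/8$. Each competitor's draw stochastically dominates $U_{j,n}$. Thus $k$ is chosen with conditional probability at most $1/4$, and the error is at most $e^{-n/8}\le\delta/2$.

Now consider a biased user who has not yet perceived a failure on $k$. Then $E(1-\theta_k)\le\bar s/(L_0n)$, and $1-\theta_j$ stochastically dominates $U'_{j,n}$ for each $j\ne k$. So an arm other than $k$ is chosen with conditional probability at most $1/4$.

Apply Azuma–Hoeffding to the free rounds in which no failure has yet been perceived on $k$ and another arm is chosen. The error is at most $\delta/2$ plus the probability of ever perceiving a failure on $k$. That probability is zero if $v=1$. For a confirmation-biased user, summing over the position of the first perceived failure bounds it by $\varepsilon_\infty(A_k,B_k)\le\delta/2$. $\square$

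### A.5 Proof of Theorem 5.4

Write $P_0$ and $P_1$ for the unbiased and biased laws of the full history up to the stopping time. This history includes the perceived outcomes and the observer's randomization. Given the past, actions and interventions have the same conditional law in both models. On histories possible under $P_0$, the likelihood ratio of $P_1$ to $P_0$ is therefore a product with one factor per round. For a pull of arm $j$, the factor is
$$1-g(m_j),\qquad\frac{f_{\mu_j}(m_j)}{\nu_j},\qquad\text{or}\qquad\frac{(1-\mu_j)(1-g(m_j))}{1-\nu_j},\tag{9}$$
for a zeroed round, a natural perceived success, or a natural perceived failure, respectively.

Choose $\varepsilon>0$ so that every interval $[\nu_j-2\varepsilon,\nu_j+2\varepsilon]$ lies in $(0,1)$, and in $I$ in case (ii). Under $P_0$, the natural outcomes of each arm form an initial segment of an i.i.d. sequence. Let $E$ be the event that, for each arm $j$ and each $i\ge n_1$ that is reached, the average of its first $i$ natural outcomes is within $\varepsilon$ of $\nu_j$. By the strong law, we can fix $n_1$, independently of the protocol, so that $P_0(E)\ge3/4$.

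Under $P_0$, zeros only lower the belief means. So on $E$ all belief means stay below a constant less than one. Since $g$ is regular, every factor in (9) is then at least some $\rho\in(0,1)$ that does not depend on the protocol.

Let $H$ be four times the expected number of rounds in case (i), or four times the expected number of zeroed rounds in case (ii). We may assume $H<\infty$. Let $E'$ be the event that $E$ holds, the relevant count is at most $H$, and $\hat z=0$. By Markov's inequality and $\delta\le1/4$, we have $P_0(E')\ge1/4$.

In case (i), there are at most $H$ factors on $E'$. Hence $\delta\ge P_1(E')\ge\rho^H/4$.

In case (ii), consider an arm with $i\ge n_1+(\bar s+H)/\varepsilon$ natural pulls. On $E'$,
$$|m_j-\nu_j|\le\varepsilon+\frac{\bar s+H}i\le2\varepsilon.$$
Thus $g(m_j)=v$, and every later natural pull of that arm has factor one. At most $H+K(n_1+1+(\bar s+H)/\varepsilon)$ factors differ from one, so
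$$\delta\ge\tfrac14\,\rho^{\,H+K(n_1+1+(\bar s+H)/\varepsilon)}.$$

For the static channel, natural rounds have factor one and zeroed rounds have factor $1-v$. The same argument, without $E$, gives $\delta\ge(1-v)^H/4$.

Taking logarithms proves each claim. $\square$
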